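# Optimal Smoothing of Symmetric Norms by Chained Threshold Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms that must keep a norm of a load vector small usually work with a smoothed copy of that norm. A particularly useful copy is a *$p$-supermodular* norm, one whose $p$th power has increasing marginal costs. The maximum norm on $\mathbb R^n$ is within a constant factor of such a norm with $p=O(\log n)$. For general symmetric norms, the best approximation known to us loses a further factor of $\log n$, which leaves the competitive ratio of online load balancing between $\Omega(\log n)$ and $O(\log^2 n)$. In this paper, we close this gap. We prove that every symmetric norm is within a factor $1+\varepsilon$ of a $p$-supermodular norm with $p=\varepsilon^{-O(1)}\log n$. Our construction builds on the decomposition of concave potentials into separately smoothed threshold potentials, due to Stobbe and Krause. We link the thresholds in a chain, so that the smoothing errors telescope. As a consequence, a deterministic greedy algorithm is $O(\log n)$-competitive for load balancing under every symmetric norm, which is optimal.

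## 1 Introduction

Norms are the usual way to turn the loads on $n$ resources into a single cost. The maximum norm measures the worst load, and the $\ell_1$ norm measures the total. Between them lie the $\ell_p$ norms, the sum of the $k$ largest loads, and weighted sums of the sorted loads. All of these are *symmetric*: they do not depend on how the resources are numbered.

When requests arrive online, the maximum norm is well understood. One replaces it by a smooth surrogate and serves each request greedily. This is $O(\log n)$-competitive [2], and no algorithm does better [6]. Kesselheim, Molinaro and Singla [10, 11] identified the properties of the surrogate that such arguments need, and constructed surrogates for all symmetric norms. However, their surrogates distort the norm by a factor $O(\log n)$, and the resulting algorithms are $O(\log^2 n)$-competitive. This leaves open whether some symmetric norm is really harder than the maximum norm.

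In this paper, we show that none is, up to a constant factor. Our starting point comes from submodular minimization. Stobbe and Krause [14] write a concave potential as a mixture of *threshold potentials*, smooth the Lovász extension of each by solving for one scalar threshold, and add up the results. We follow this plan, but we bound each threshold from below by a floor that is computed from the next floor. Each potential then pays only for the range of scales that separates it from its neighbors. This gives surrogates with distortion $1+\varepsilon$ and the optimal order of smoothness. We apply them to online load balancing, vector scheduling and covering.

## 2 Background on Supermodular Norms

We write $x[i]$ for the $i$th coordinate of $x\in\mathbb R^n$, and $e_A$ for the indicator vector of a set $A$. Inequalities between vectors are coordinatewise, $z_+=\max(z,0)$, $z_-=\max(-z,0)$, and $n\ge2$. A norm $N$ is *monotone* if $|x|\le|z|$ implies $N(x)\le N(z)$. It is *symmetric* if it is also invariant under permutations of the coordinates. We say that $N'$ approximates $N$ with *distortion* $\alpha$ if $N\le N'\le\alpha N$.

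Following [11], a monotone norm $N'$ is *$p$-supermodular* if $\Phi=(N')^p$ satisfies

$$\Phi(x+y)-\Phi(x)\le\Phi(z+y)-\Phi(z)\quad\text{for all }0\le x\le z,\ y\ge0. \tag{1}$$

For a smooth $\Phi$, this says that all entries of the Hessian are nonnegative on $\mathbb R^n_+$. The basic example is the $\ell_p$ norm, which approximates the maximum norm with distortion $n^{1/p}$.

It will be easier to work first with an additive version of this notion, modeled on $\ln\sum_ie^{x[i]}$. We call a convex $C^2$ function $H:\mathbb R^n\to\mathbb R$ a *soft maximum for $N$ with error $(\alpha,L)$* if, on $\mathbb R^n_+$ and for all $i,j$,

$$\partial_iH\ge0,\qquad \partial_{ij}H\ge-\partial_iH\,\partial_jH,\qquad N\le H\le\alpha N+L. \tag{2}$$

The middle condition says that the Hessian of $e^H$ has nonnegative entries. Soft maxima are convenient because they combine well.

**Lemma 1** *For $a=1,\dots,m$, let $H_a$ be a soft maximum for $N_a$ with error $(\alpha,L_a)$. Then:*

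*(a) $\sum_aH_a$ is a soft maximum for $\sum_aN_a$ with error $(\alpha,\sum_aL_a)$;*

*(b) $\ln\sum_ae^{H_a}$ is a soft maximum for $\max_aN_a$ with error $(\alpha,\max_aL_a+\ln m)$;*

*(c) if $C$ is a nonnegative matrix, $H_1(Cx)$ is a soft maximum for $N_1(Cx)$ with error $(\alpha,L_1)$.*

Part (a) holds because $\sum_a\partial_iH_a\,\partial_jH_a\le(\sum_a\partial_iH_a)(\sum_a\partial_jH_a)$. Parts (b) and (c) hold because entrywise nonnegativity of Hessians survives sums and nonnegative substitutions. All three operations preserve convexity and monotonicity.

The closest earlier results are those of Kesselheim, Molinaro and Singla. In [11], they approximate every Orlicz norm, and hence the sum of the $k$ largest coordinates, with constant distortion and $p=O(\log n)$. For general symmetric norms, they obtain distortion $O(\log n)$ with $p=O(\log n)$. Their related *gradient-stable* approximations [10] have multiplicative error $O(\log n)$ and additive error $O(\log^2 n)$. We borrow two ideas from their treatment of Orlicz norms: defining a threshold by an implicit equation, and bounding the Hessian of a gauge by a radial growth condition. We also use the fact that a symmetric norm is close to a maximum of polynomially many ordered norms [1, 8], which we reprove in the form we need. The main new ingredient is the chain of Section 4.2.

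## 3 The Supermodular Approximation Problem

Given a symmetric norm $N$ and $\varepsilon>0$, we want a $p$-supermodular approximation with distortion $1+\varepsilon$ and with $p$ as small as possible. For the maximum norm, one needs $p\ge\varepsilon^{-1}\ln n$ (see Appendix E). Our goal is to attain this dependence on $n$ for every $N$.

**Examples.** The threshold potentials of [14] with unit weights are the set functions $A\mapsto\min(y,|A|)$. For $y\ge1$, we divide the Lovász extension by $y$ and denote the result by $\bar\Psi_y$. Thus, for $x\ge0$,

$$\bar\Psi_y(x)=\int_0^\infty\min\Big(1,\frac{|\{i:x[i]>t\}|}{y}\Big)dt=\min_{t\ge0}\Big\{t+\frac1y\sum_i(x[i]-t)_+\Big\}. \tag{3}$$

For an integer $y\le n$, this is the average of the $y$ largest coordinates, and the second formula is standard [13]. The minimum is attained at the quantile

$$q_y(x)=\min\{t\ge0:\ |\{i:x[i]>t\}|\le y\}.$$

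We will use the following consequences of Equation 3 without comment. Both $\bar\Psi_y$ and $q_y$ are nonincreasing in $y$, while $y\bar\Psi_y$ is nondecreasing. Also $q_y\le\bar\Psi_y$, $q_n=0$ and $\bar\Psi_1\le n\bar\Psi_n$.

More generally, let $w[1]\ge\dots\ge w[n]\ge w[n+1]=0$, and let $x^\downarrow$ be $x$ sorted in decreasing order. The *ordered norm* with weights $w$ is

$$N_w(x)=\sum_iw[i]\,x^\downarrow[i]=\sum_{k=1}^nk\,(w[k]-w[k+1])\,\bar\Psi_k(x). \tag{4}$$

It is the Lovász extension of a concave cardinality potential, and Equation 4 is its decomposition into threshold potentials.

We begin with ordered norms whose coefficients form a geometric sequence. Fix $0<\varepsilon\le1/10$, and put $\beta=1+\varepsilon$ and $M=\lceil\log_\beta(n/\varepsilon)\rceil=O(\varepsilon^{-2}\log n)$. A *graded sum* is a norm

$$N_0=\sum_{l=1}^Mb_l\bar\Psi_{k_l},\qquad b_l=b\beta^l,\quad b>0,\quad 1\le k_1\le\dots\le k_M\le n. \tag{5}$$

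The $k_l$ need not be integers or distinct. We set $k_{M+1}=k_{M+2}=n$ and $b_{M+1}=\beta b_M$. Section 5 reduces arbitrary symmetric norms to this case.

## 4 A Soft Maximum for Sums of Threshold Potentials

One could smooth each term of Equation 5 on its own and apply Lemma 1(a). This costs an additive error of order $\log(n/k_l)$ for the $l$th term, since its gradient must decay gradually from about $b_l/k_l$ to about $b_l/n$. The total can be of order $\log^2 n$. We will instead let the gradient decay only by the factor $k_l/k_{l+2}$, and then cut it off. We first describe this smoothing for one potential. We then construct floors which ensure that the next level supplies enough gradient wherever a cutoff occurs. Lastly, we add up the pieces.

### 4.1 The Smoothed Extension with a Floor

In [14], Nesterov's method [12] is applied to a threshold potential. In terms of Equation 3, this rounds off the hinge $z_+$ quadratically. We round it off exponentially. For $1\le l\le M$, let

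$$\omega_l=\frac{2+\ln(k_{l+2}/k_l)}{b_l},$$

and choose a smooth convex function $g_l$ such that

$$g_l=0\text{ on }(-\infty,0],\qquad g_l'=1\text{ on }[\omega_l,\infty),\qquad g_l''\le b_l\Big(g_l'+\frac{k_l}{k_{l+2}}\Big). \tag{6}$$

To obtain one, put $\eta=k_l/k_{l+2}$ and $h(z)=\min(1,\eta(e^{b_lz}-1)_+)$. Then $0\le h'\le b_l(h+\eta)$ almost everywhere, and $h=1$ beyond $\ln(1+1/\eta)/b_l$. We take $g_l'$ to be the convolution of $h$ with a smooth probability density supported in $[0,1/b_l]$.

Equation 6 implies $g_l''\le2b_l$ and $(z-\omega_l)_+\le g_l(z)\le z_+$. The point of this choice is that the weighted widths telescope:

$$\Omega:=\sum_{l=1}^Mb_l\omega_l\le2M+2\ln n. \tag{7}$$

As in [14], we now integrate smoothed threshold potentials over the parameter $y$. Let $\pi$ be a smooth probability density supported in $[1,\beta]$, with $\pi\le2/\varepsilon$. The smoothed extension with *floor* $s$ is

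$$\Theta_l(x,s)=\int\pi(y)\,\min_{t\ge s}\Big\{t+\frac1{y\,k_{l+2}}\sum_ig_l(x[i]-t)\Big\}\,dy. \tag{8}$$

The integration keeps the second derivatives bounded, and the floor confines them to the coordinates above $s$.

**Lemma 2** *The function $\Theta_l$ is convex and $C^2$ on $\mathbb R^n\times\mathbb R$. Let $I_i=1$ if $x[i]>s$, and $I_i=0$ otherwise. Then:*

*(a) $\partial_i\Theta_l\ge0$ and $0\le\partial_s\Theta_l\le1$;*

*(b) $\partial_{ij}\Theta_l\ge-\dfrac{4b_l}{\varepsilon k_{l+2}^2}I_iI_j$ and $\partial_i\partial_s\Theta_l\ge-\dfrac{2b_l}{k_{l+2}}I_i$;*

*(c) if $x\ge0$ and $s\ge0$, then $\beta^{-1}\bar\Psi_{k_{l+2}}(x)-\omega_l\le\Theta_l(x,s)\le\bar\Psi_{k_l}(x)+(s-q_{k_l}(x))_+$.*

The proof is a direct calculation, given in Appendix A.

### 4.2 The Chain of Floors

Lemma 2 tells us what the floors must do. By (c), they should not lie much above the quantiles. By (b), every coordinate above the $l$th floor should receive a gradient of order $b_l/k_{l+2}$. The floors must also have controlled second derivatives themselves.

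Put $\delta=\varepsilon^2$ and $\omega_{M+1}=0$. Start from $t_{M+1}(x)=\frac\delta n\sum_ix[i]$. For $l=M,\dots,1$, let $t_l=t_l(x)$ be the solution of

$$t_l=(1+\delta)\,t_{l+1}+\omega_{l+1}+\frac\delta{k_l}\sum_ig_l(x[i]-t_l). \tag{9}$$

The right side is nonincreasing in $t_l$, so there is exactly one solution. The first two terms separate consecutive floors: a coordinate above $t_l$ lies in the linear part of $g_{l+1}$. Define

$$U(x)=\sum_{l=1}^{M+1}b_lt_l(x),\qquad a_l[i]=\begin{cases}b_l/k_{l+2}&\text{if }x[i]>t_l(x),\\0&\text{otherwise.}\end{cases}$$

**Lemma 3** *Each $t_l$ is smooth, convex and nondecreasing on $\mathbb R^n$. At every $x\ge0$ we have $t_l\ge0$, and for all $i,j$:*

*(a) $\displaystyle\sum_{l=1}^Ma_l[i]\le2\varepsilon^{-4}\,\partial_iU$;*

*(b) $\displaystyle\sum_{l=1}^{M+1}b_l(\partial_{ij}t_l)_-\le8\varepsilon^{-3}\,\partial_iU\,\partial_jU$;*

*(c) $\displaystyle\Xi:=\sum_{l=1}^{M+1}b_l(t_l-q_{k_l})_+\le5\varepsilon N_0+2\Omega/\varepsilon$.*

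These are the three requirements above, with $U$ as the source of the gradient. The proof is in Appendix B.

### 4.3 Adding Up the Potentials

We insert the floors into the smoothed extensions and add a small multiple of $U$, as shown in Algorithm 1.

---
**Algorithm 1:** Chained smoothing of a graded sum

**Input:** Graded sum $N_0$; vector $x$.

1. Set $t_{M+1}=\frac\delta n\sum_ix[i]$.
2. For $l=M,\dots,1$, solve Equation 9 for $t_l$.

**Output:** $H_0(x)=\sum_{l=1}^Mb_l\,\Theta_l(x,t_l)+\varepsilon\sum_{l=1}^{M+1}b_lt_l$.

---

The function $H_0$ is $C^2$. It is convex, because $\Theta_l$ is convex and nondecreasing in $s$, and $t_l$ is convex. By Lemma 2(a), $\partial_iH_0\ge\varepsilon\,\partial_iU\ge0$.

Let $x\ge0$. The chain rule gives

$$\partial_{ij}\big[\Theta_l(x,t_l(x))\big]=\partial_{ij}\Theta_l+\partial_i\partial_s\Theta_l\,\partial_jt_l+\partial_j\partial_s\Theta_l\,\partial_it_l+\partial_s^2\Theta_l\,\partial_it_l\,\partial_jt_l+\partial_s\Theta_l\,\partial_{ij}t_l.$$

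The fourth term is nonnegative. Bounding the others by Lemma 2, we get

$$-\partial_{ij}H_0\le\sum_{l=1}^M\Big(\frac4\varepsilon a_l[i]a_l[j]+2a_l[i]\,b_l\partial_jt_l+2a_l[j]\,b_l\partial_it_l+\beta\,b_l(\partial_{ij}t_l)_-\Big).$$

A sum of products of nonnegative numbers is at most the product of the sums. So Lemma 3(a,b) yields

$$-\partial_{ij}H_0\le\big(16\varepsilon^{-9}+8\varepsilon^{-4}+8\beta\varepsilon^{-3}\big)\partial_iU\,\partial_jU\le\kappa\,\partial_iH_0\,\partial_jH_0,\qquad\kappa=17\varepsilon^{-11}. \tag{10}$$

Note that $\kappa$ does not depend on $n$.

Next we compare $H_0$ with $N_0$. Both $\sum_lb_l\Theta_l(x,t_l)$ and $U$ are at most $N_0+\Xi$, the first by Lemma 2(c). Hence Lemma 3(c) gives

$$H_0\le\beta(1+5\varepsilon)N_0+2\beta\,\Omega/\varepsilon. \tag{11}$$

For the lower bound, the first two terms of $N_0$ are negligible. Indeed, $\beta^M\ge n/\varepsilon$ implies

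$$b_1\bar\Psi_{k_1}+b_2\bar\Psi_{k_2}\le2b_2n\bar\Psi_n\le2\beta^2\varepsilon\,b_M\bar\Psi_n\le2\beta^2\varepsilon N_0.$$

Since $b_l=\beta^{-2}b_{l+2}$, Lemma 2(c) now gives

$$H_0+\Omega\ge\beta^{-3}\sum_{l=3}^Mb_l\bar\Psi_{k_l}\ge\frac{N_0}\theta,\qquad\theta=\frac{\beta^3}{1-2\beta^2\varepsilon}=1+O(\varepsilon). \tag{12}$$

Finally we rescale, setting $H(x)=\theta\kappa\,(H_0(x/\kappa)+\Omega)$. As $\theta\ge1$, Equation 10 becomes $\partial_{ij}H\ge-\partial_iH\,\partial_jH$. Equations 11 and 12 become $N_0\le H\le(1+O(\varepsilon))N_0+O(\kappa\Omega/\varepsilon)$. Together with Equation 7, this proves:

**Theorem 1** *Every graded sum has a permutation-invariant soft maximum with error $\big(1+O(\varepsilon),\,O(\varepsilon^{-14}\log n)\big)$.*

## 5 Extension to General Symmetric Norms

Two steps remain. The first is to express a symmetric norm through a small number of graded sums, by discretizing the mixture in Equation 4.

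**Lemma 4** *For every symmetric norm $N$, there is a family $\mathcal F$ of at most $4^M$ graded sums such that*

$$\beta^{-2}(1-\beta\varepsilon)\,N\le\max_{N_0\in\mathcal F}N_0\le N.$$

The second is to turn a soft maximum back into a norm. This step needs no symmetry.

**Lemma 5** *Let $0<\varepsilon\le1/2$, and suppose that a monotone norm $N$ on $\mathbb R^n$ has a soft maximum $H$ with error $(1+\varepsilon,L)$. Then $N$ is approximated with distortion $1+12\varepsilon$ by a $p$-supermodular norm, where*

$$p=1+\frac{24}\varepsilon\Big(L+\ln\frac{3n}\varepsilon\Big).$$

*If $N$ and $H$ are permutation-invariant, so is this norm.*

The proofs are in Appendices C and D. Now apply Theorem 1 to each member of $\mathcal F$, and combine the results by Lemma 1(b). This adds only $M\ln4$ to the additive error. Multiplying by $\beta^2/(1-\beta\varepsilon)\ge1$ preserves the first two conditions in Equation 2. We obtain

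$$\text{a soft maximum for }N\text{ with error }\big(1+O(\varepsilon),\,O(\varepsilon^{-14}\log n)\big). \tag{13}$$

After dividing $\varepsilon$ by a constant, Lemma 5 gives our main result.

**Theorem 2** *For every symmetric norm $N$ on $\mathbb R^n$ and every $\varepsilon\in(0,1]$, there is a symmetric $p$-supermodular norm $N'$ with*

$$N\le N'\le(1+\varepsilon)N\qquad\text{and}\qquad p=O(\varepsilon^{-15}\log n).$$

For fixed $\varepsilon$, the construction needs $n^{O(1)}$ evaluations of the dual norm of $N$. After that, $N'$ can be evaluated to inverse polynomial relative accuracy in polynomial time (see Appendix F).

The same argument covers monotone decomposable functions in the sense of [14]. Let

$$f(A)=c\cdot e_A+\sum_{j=1}^m\phi_j(w_j\cdot e_A).$$

Here $c\ge0$, each $\phi_j$ is concave and nondecreasing with $\phi_j(0)=0$, and each $w_j$ is a nonnegative integer vector with sum at most $W$, where $W\ge2$. Assume $f(\{i\})>0$ for all $i$, so that the Lovász extension defines a norm $\tilde f(|x|)$.

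The extension of the $j$th potential is an ordered norm of the vector that repeats each $x[i]$ exactly $w_j[i]$ times, padded with zeros to length $W$. The linear term is its own soft maximum. So Equation 13, Lemma 1(a,c) and Lemma 5 give:

**Theorem 3** *The Lovász extension of $f$ is approximated with distortion $1+\varepsilon$ by a $p$-supermodular norm with $p=O(\varepsilon^{-15}(m\log W+\log n))$.*

Appendix E shows that the term $m\log W$ is necessary.

## 6 Applications

The reductions in this section are known. The improvements come from Theorem 2 and Equation 13.

**Online Load Balancing.** At each time $\tau=1,2,\dots$, a finite set $Y_\tau\subset\mathbb R^n_+$ of options is revealed, and we must irrevocably choose $y_\tau\in Y_\tau$. The cost is $N(\sum_\tau y_\tau)$. Scheduling on unrelated machines is the case where each option has one nonzero coordinate.

---
**Algorithm 2:** Greedy load balancing

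**Input:** A $p$-supermodular norm $N'$ with $N\le N'\le2N$.

1. Set $x_0=0$.
2. At time $\tau$, choose $y_\tau\in Y_\tau$ that minimizes $N'(x_{\tau-1}+y_\tau)$ up to a factor $1+1/(4p\tau^2)$. Set $x_\tau=x_{\tau-1}+y_\tau$.

---

The analysis is the one used for $\ell_p$ norms [3, 7] and for supermodular norms [11]. Let $z_\tau$ be the load of an optimal solution after $\tau$ steps, let $x$ and $z$ be the final loads, and let $\Phi=(N')^p$. The greedy rule and Equation 1 give

$$\Phi(x_\tau)-\Phi(x_{\tau-1})-\frac{\Phi(x)}{4\tau^2}\le\Phi(x_{\tau-1}+z_\tau-z_{\tau-1})-\Phi(x_{\tau-1})\le\Phi(x+z_\tau)-\Phi(x+z_{\tau-1}).$$

Since $\sum_\tau1/(4\tau^2)<1/2$, summing yields $\frac32\Phi(x)\le\Phi(x+z)$. By the triangle inequality, $((3/2)^{1/p}-1)N'(x)\le N'(z)$. Therefore $N(x)\le5p\,N(z)$.

In *vector scheduling* there are $m$ machines with $n$ resources each. Machine $a$ measures its own loads by a symmetric norm $N_a$, and the cost is the largest of these $m$ values. Equation 13, Lemma 1(b,c) and Lemma 5 approximate this cost with distortion $2$ and $p=O(\log(mn))$. So we have:

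**Theorem 4** *For every symmetric norm on $\mathbb R^n$, online load balancing has a deterministic $O(\log n)$-competitive algorithm. Vector scheduling with arbitrary symmetric norms on the machines has a deterministic $O(\log(mn))$-competitive algorithm.*

This improves the squared logarithms of [10, 11]. The lower bound $\Omega(\log n)$ holds for the maximum norm, even for randomized algorithms [6]. Applied in dimensions $n$ and $mn$, it shows that both ratios are optimal over these classes of norms.

**Online Covering.** Here constraints $a_\tau\cdot x\ge1$ arrive online, where $a_\tau\ge0$ has at most $d$ nonzero entries and $d\ge2$. We must keep $x\ge0$ feasible and may only increase it. The cost is $N(Cx)$, for a known nonnegative matrix $C$ with $n$ rows and a symmetric norm $N$.

Azar et al. [5] give an $O(p\log d)^p$-competitive algorithm for every convex, differentiable, nondecreasing cost $F$ that has a nondecreasing gradient and satisfies $F(0)=0$ and $x\cdot\nabla F(x)\le pF(x)$. The cost $F(x)=N'(Cx)^p$ meets these conditions. Taking $p$th roots gives the ratio $O(\log n\log d)$ for every symmetric norm, where the approximation of [11] gives $O(\log^2n\log d)$. For the maximum norm, deterministic algorithms have ratio $\Omega(\log n\log(d/\log n))$ [4].

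**Gradient Stability.** The online and bandit algorithms of [10] use convex, monotone, subadditive surrogates whose gradient cannot drop quickly. Take $N'$ from Theorem 2, let $\eta>0$, and set

$$V(x)=\big(N'(x)^p+(2p/\eta)^p\big)^{1/p}.$$

This function is convex, monotone and subadditive. We have $\nabla V=\nabla\Phi/(pV^{p-1})$, the gradient $\nabla\Phi$ is nondecreasing, and $V(x+y)\le V(x)(1+\eta N(y)/p)$. Hence, for $x,y\ge0$,

$$\nabla V(x+y)\ge e^{-\eta N(y)}\nabla V(x),\qquad N\le V\le(1+\varepsilon)N+O(\varepsilon^{-15}\log n)/\eta.$$

For fixed $\varepsilon$, this removes a factor $\log n$ from both errors in [10].

## 7 Conclusion

We have shown that, for any fixed accuracy, every symmetric norm can be smoothed as well as the maximum norm, up to a constant factor in $p$. We split the norm into threshold potentials, and chained their thresholds so that the whole sum pays for the $\log n$ available scales only once. This determines the worst-case competitive ratio of online load balancing with symmetric norms to be $\Theta(\log n)$. We have not determined the best dependence on the accuracy, which lies between $\varepsilon^{-1}$ and $\varepsilon^{-15}$.

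## A Proof of Lemma 2

Write $g=g_l$ and $k=k_{l+2}$. The expression in braces in Equation 8 is jointly convex in $(x,t)$, and the constraint $t\ge s$ is linear. So $\Theta_l$ is convex.

Let $\rho(t)=\frac1k\sum_ig'(x[i]-t)$. This function is nonincreasing and vanishes for large $t$. The expression in braces equals

$$s+\int_s^t1\,du+\int_t^\infty\frac{\rho(u)}y\,du,$$

so its minimum over $t\ge s$ is $s+\int_s^\infty\min(1,\rho(u)/y)\,du$. Integrating over $y$ gives

$$\Theta_l(x,s)=s+\int_s^\infty\chi(\rho(t))\,dt,\qquad\chi(z)=\int\pi(y)\min(1,z/y)\,dy.$$

For $z\ge0$ we have $0\le\chi\le1$ and $0\le\chi'\le1$. Also $\chi''(z)=-\pi(z)/z$ on $[1,\beta]$, and $\chi''=0$ elsewhere. Thus $\chi$ is smooth and $-2/\varepsilon\le\chi''\le0$. It follows that $\Theta_l$ is smooth, and for $i\ne j$,

$$\partial_s\Theta_l=1-\chi(\rho(s)),\qquad\partial_i\Theta_l=\frac1k\int_s^\infty\chi'(\rho(t))\,g''(x[i]-t)\,dt,$$

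$$\partial_i\partial_s\Theta_l=-\frac1k\chi'(\rho(s))\,g''(x[i]-s),\qquad\partial_{ij}\Theta_l=\frac1{k^2}\int_s^\infty\chi''(\rho(t))\,g''(x[i]-t)\,g''(x[j]-t)\,dt.$$

The first line gives (a). For $t\ge s$ we have $0\le g''(x[i]-t)\le2b_lI_i$, and also $\int_s^\infty g''(x[j]-t)\,dt\le I_j$. This gives (b), except for the entries $\partial_{ii}\Theta_l$, which are nonnegative by convexity.

For the lower bound in (c), use $g(z)\ge(z-\omega_l)_+$ and substitute $t+\omega_l$ into Equation 3. The minimum in Equation 8 is then at least $\bar\Psi_{yk}(x)-\omega_l\ge\beta^{-1}\bar\Psi_k(x)-\omega_l$. For the upper bound, take $t=\max(s,q_{k_l}(x))$, and use $g(z)\le z_+$ and $yk\ge k_l$. ∎

## B Proof of Lemma 3

**Derivatives.** For $l\le M$, abbreviate $g'_{l,i}=g_l'(x[i]-t_l)$ and $g''_{l,i}=g_l''(x[i]-t_l)$, and let

$$D_l=1+\frac\delta{k_l}\sum_ig'_{l,i}\ge1.$$

By the implicit function theorem, $t_l$ is smooth. Differentiating Equation 9 once and twice gives

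$$D_l\,\partial_it_l=(1+\delta)\,\partial_it_{l+1}+\frac\delta{k_l}g'_{l,i}, \tag{14}$$

$$D_l\,\nabla^2t_l=(1+\delta)\nabla^2t_{l+1}+\frac\delta{k_l}\sum_rg''_{l,r}\,(e_r-\nabla t_l)(e_r-\nabla t_l)^T. \tag{15}$$

By downward induction, each $t_l$ is nondecreasing and convex. From now on $x\ge0$, so that $t_l\ge0$ by Equation 9.

**A summation rule.** Suppose that nonnegative numbers satisfy $u_l\le(1+\delta)u_{l+1}+c_l$ for $l\le M$, and $u_{M+1}\le c_{M+1}$. Multiplying by $b_l$ and summing gives $\sum b_lu_l\le\frac{1+\delta}\beta\sum b_lu_l+\sum b_lc_l$. Since $1-(1+\delta)/\beta\ge\varepsilon/2$, we conclude that

$$\sum_{l=1}^{M+1}b_lu_l\le\frac2\varepsilon\sum_{l=1}^{M+1}b_lc_l. \tag{16}$$

**Part (a).** Let $n_l$ be the number of coordinates with $x[i]>t_l$. We claim that $n_l\le k_{l+1}/\delta^2$. For $l=M$ this is clear, because $k_{M+1}=n$.

Let $l<M$ and $x[i]>t_l$. Equation 9 gives $x[i]-t_{l+1}>\delta t_{l+1}+\omega_{l+1}$. Therefore

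$$g'_{l+1,i}=1\qquad\text{and}\qquad g_{l+1}(x[i]-t_{l+1})>\delta t_{l+1}. \tag{17}$$

If $n_l>0$, Equation 9 at level $l+1$ now gives $t_{l+1}>\delta^2n_lt_{l+1}/k_{l+1}$. This proves the claim.

Only coordinates above $t_l$ contribute to $D_l$, so $k_lD_l\le k_l+\delta n_l\le2k_{l+1}/\delta$ for all $l\le M$. If $l<M$ and $x[i]>t_l$, then Equations 14 and 17 give

$$\partial_it_{l+1}\ge\frac\delta{k_{l+1}D_{l+1}}\ge\frac{\delta^2}{2k_{l+2}}.$$

The final bound also holds for $l=M$, since $\partial_it_{M+1}=\delta/n$. Thus, for all $l\le M$ and all $i$,

$$a_l[i]\le\frac2{\delta^2}\,b_{l+1}\,\partial_it_{l+1}. \tag{18}$$

Summing over $l$ proves (a).

**Part (b).** We have $g''_{l,i}=0$ unless $x[i]>t_l$. So Equations 6, 14 and 18 imply

$$\frac{\delta\,g''_{l,i}}{k_lD_l}\le b_l\frac{\delta\,g'_{l,i}}{k_lD_l}+\delta\,a_l[i]\le b_l\,\partial_it_l+\frac2\delta\,b_{l+1}\,\partial_it_{l+1}\le\frac2\delta\,\partial_iU.$$

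The $(i,j)$ entry of the sum in Equation 15 is at least $-g''_{l,i}\,\partial_jt_l-g''_{l,j}\,\partial_it_l$. Dividing Equation 15 by $D_l\ge1$, we obtain

$$(\partial_{ij}t_l)_-\le(1+\delta)(\partial_{ij}t_{l+1})_-+\frac2\delta\big(\partial_iU\,\partial_jt_l+\partial_jU\,\partial_it_l\big).$$

Also $\partial_{ij}t_{M+1}=0$. Equation 16 bounds the sum in (b) by $\frac2\varepsilon\cdot\frac4\delta\,\partial_iU\,\partial_jU$, as required.

**Part (c).** Let $\xi_l=(t_l-q_{k_l})_+$, so that $\xi_{M+1}=\delta\bar\Psi_n$. Fix $l\le M$, write $q=q_{k_l}$, and suppose $t_l>q$. Then

$$\frac1{k_l}\sum_ig_l(x[i]-t_l)\le\frac1{k_l}\sum_i(x[i]-q)_+=\bar\Psi_{k_l}-q.$$

Moreover, $t_{l+1}\le q_{k_{l+1}}+\xi_{l+1}\le q+\xi_{l+1}$. Substituting both bounds into Equation 9 gives

$$\xi_l\le(1+\delta)\,\xi_{l+1}+\omega_{l+1}+\delta\bar\Psi_{k_l}.$$

This inequality is trivial when $t_l\le q$. Now $\sum_lb_l\omega_{l+1}\le\Omega$ and $b_{M+1}\bar\Psi_n\le\beta N_0$. So Equation 16 gives

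$$\Xi\le\frac2\varepsilon\big(\Omega+\delta(1+\beta)N_0\big)\le\frac{2\Omega}\varepsilon+5\varepsilon N_0.\qquad∎$$

## C Proof of Lemma 4

Let $\Gamma=\{n,n/\beta,n/\beta^2,\dots\}\cap[1,n]$. This set has at most $M+1$ elements, so it contains at most $\binom{2M}M\le4^M$ nondecreasing sequences $k_1\le\dots\le k_M$. For each sequence, take the largest $b$ for which the graded sum in Equation 5 is at most $N$. These graded sums form $\mathcal F$.

Fix $x\ge0$ with $x\ne0$. By duality, symmetry and the rearrangement inequality, there is an ordered norm $N_w\le N$ with $N_w(x)=N(x)$. Let $P$ be the sum of the coefficients in Equation 4. Laying these coefficients end to end, we can write

$$N_w=\int_0^P\bar\Psi_{k(u)}\,du$$

for a nondecreasing function $k:(0,P]\to\{1,\dots,n\}$. The integrand is nonincreasing in $u$.

Put $u_l=P\beta^{l-M}$ for $0\le l\le M$. The numbers $b_l=u_l-u_{l-1}$ form a geometric sequence with ratio $\beta$. Let $k_l$ be the smallest element of $\Gamma$ that is at least $k(u_l)$, so that $k(u_l)\le k_l\le\beta k(u_l)$.

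The graded sum $N_0=\sum_lb_l\bar\Psi_{k_l}$ is at most a lower Riemann sum of the integral. Hence $N_0\le N_w\le N$, and some member of $\mathcal F$ is at least $N_0$. In the other direction,

$$\int_{u_1}^P\bar\Psi_{k(u)}\,du\le\sum_{l=1}^{M-1}b_{l+1}\bar\Psi_{k(u_l)}\le\beta^2N_0,\qquad\int_0^{u_1}\bar\Psi_{k(u)}\,du\le u_1n\bar\Psi_n\le\beta\varepsilon P\bar\Psi_n\le\beta\varepsilon N_w.$$

Adding these and evaluating at $x$ gives $(1-\beta\varepsilon)N(x)\le\beta^2N_0(x)$. ∎

## D Proof of Lemma 5

Let $\beta=1+\varepsilon$ and $c_i=N(e_i)$. By monotonicity, $\frac1n\sum_ic_ix[i]\le N(x)$. We add $\frac\varepsilon n\sum_ic_ix[i]$ to $H$. The result, which we still call $H$, is a soft maximum with error $(1+2\varepsilon,L)$. On $\mathbb R^n_+$ it satisfies

$$\varepsilon c_i/n\le\partial_iH\le3c_i. \tag{19}$$

The upper bound holds because $H$ is convex and its asymptotic slope in direction $e_i$ is at most $(1+2\varepsilon)c_i$.

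Put $R=\varepsilon^{-1}(L+\ln(3n/\varepsilon))$ and $K=12R$. We average $F=e^H$ over dilations:

$$G(x)=\frac1Z\int_1^\beta F(sx)\,s^{-K-2}\,ds,\qquad Z=\int_1^\beta s^{-K-2}\,ds.$$

The function $G$ is convex and $C^2$. On $\mathbb R^n_+$ its gradient is positive, its Hessian has nonnegative entries, and

$$N(x)\le H(x)\le\ln G(x)\le H(\beta x)\le(1+5\varepsilon)N(x)+L. \tag{20}$$

In particular, $G(0)<e^R$. For $x\ge0$ with $x\ne0$, define $\lambda(x)>0$ by $G(x/\lambda(x))=e^R$. This is the gauge of a bounded, convex, downward closed neighborhood of $0$ in $\mathbb R^n_+$. So $N'(x)=R\,\lambda(|x|)$ is a monotone norm. It is permutation-invariant if $N$ and $H$ are.

**Distortion.** Write $y=x/\lambda(x)$. Since $L\le\varepsilon R$, Equation 20 gives

$$\frac{1-\varepsilon}{1+5\varepsilon}R\le N(y)\le R.$$

Hence $N\le N'\le\frac{1+5\varepsilon}{1-\varepsilon}N\le(1+12\varepsilon)N$.

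**Radial growth.** By Equations 19 and 20,

$$\frac{(\partial_iF)(\beta y)}{(\partial_iF)(y)}\le\frac{3n}\varepsilon\,e^{5\varepsilon R+L}=e^{6\varepsilon R}\le\beta^K,$$

where we used $\ln\beta\ge\varepsilon/2$. Integration by parts now gives

$$(\nabla^2G(y)\,y)[i]=\frac1Z\int_1^\beta s^{-K}\frac d{ds}\big[(\partial_iF)(sy)\big]ds=\frac{\beta^{-K}(\partial_iF)(\beta y)-(\partial_iF)(y)}Z+K\,\partial_iG(y)\le K\,\partial_iG(y).$$

**Supermodularity.** Let $D=y\cdot\nabla G(y)>0$. By the implicit function theorem, $\lambda$ is $C^2$ near $x$. Differentiating its defining equation gives $\partial_i\lambda=\partial_iG(y)/D$ and

$$\lambda D\,\partial_{ij}\lambda=(e_i-y\,\partial_i\lambda)^T\,\nabla^2G(y)\,(e_j-y\,\partial_j\lambda).$$

Expand the right side into four terms. Two of them are nonnegative. By the radial bound, each of the other two is at least $-KD\,\partial_i\lambda\,\partial_j\lambda$. So for $p=2K+1$,

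$$\partial_{ij}(\lambda^p)=p\lambda^{p-2}\big((p-1)\,\partial_i\lambda\,\partial_j\lambda+\lambda\,\partial_{ij}\lambda\big)\ge0$$

on $\mathbb R^n_+\setminus\{0\}$. Integrating twice gives Equation 1 for $x\ne0$, and the case $x=0$ follows by continuity. ∎

## E Lower Bounds on the Exponent

We do not claim as new the bound for the maximum norm, or the fact that nested norms are harder to approximate (cf. [11, 9]). We include the calculation to show that Theorems 2 and 3 have the right order.

Let $R_1,\dots,R_m$ be disjoint sets of size $W\ge2$, and let $f(A)=\sum_j\min(1,|A\cap R_j|)$. Its Lovász extension is $N(x)=\sum_j\max_{i\in R_j}x[i]$. Suppose that $N\le N'\le\alpha N$ and that $\Phi=(N')^p$ satisfies Equation 1. Adding the elements of $R_j$ one at a time shows that, for every $x\ge0$,

$$\frac1W\sum_{i\in R_j}\Phi(x+e_i)\le\frac1W\Phi(x+e_{R_j})+\Big(1-\frac1W\Big)\Phi(x).$$

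Start with the indicator of a random set that has one uniform element in each $R_j$, chosen independently. Its norm is $m$. One region at a time, replace this element by all of $R_j$ with probability $1/W$, and by nothing otherwise. The expectation of $\Phi$ never decreases. Therefore

$$m^p\le\alpha^p\,\mathbb E[B^p],\qquad B\sim\mathrm{Binomial}(m,1/W).$$

For $m=1$ and $W=n$, this reads $\alpha^p\ge n$. So distortion $1+\varepsilon$ for the maximum norm requires $p\ge\varepsilon^{-1}\ln n$.

For general $m$, let $\gamma=\frac12\ln W$ and $r=\max(p,m/\sqrt W)$. We have $\mathbb E\,e^{\gamma B}\le e^{m/\sqrt W}\le e^r$, and $z^r\le(r/(e\gamma))^re^{\gamma z}$ for $z\ge0$. Thus $m\le\alpha(\mathbb E B^r)^{1/r}\le\alpha r/\gamma$. If $\alpha<\frac12\sqrt W\ln W$, this forces $r=p$, and so

$$p\ge\frac{m\ln W}{2\alpha}.$$

## F Evaluating the Approximation

Fix $\varepsilon$ and normalize $N(e_1)=1$. For each sequence in Appendix C, $\sum_l\beta^l\bar\Psi_{k_l}$ is an ordered norm with an explicit weight vector $w$. The largest admissible $b$ is the reciprocal of the dual norm of $w$. So $\mathcal F$ is found with $4^M=n^{O(1)}$ dual norm evaluations. Since $\|x\|_\infty\le N(x)\le\|x\|_1$, we have $1\le\sum_{l\le M}b_l\le n$. Hence all $b_l$ lie between $n^{-O(1)}$ and $n^{O(1)}$.

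The remaining steps are one-dimensional, and by homogeneity they are needed only at polynomially bounded points. Each $t_l$ is found by bisection. An error in $t_{l+1}$ grows by a factor of at most $1+\delta$ in $t_l$, and $(1+\delta)^M=n^{O(1)}$.

The inner problem in Equation 8 is a convex minimization in one variable, and its value is monotone in $y$. Likewise, $F(sx)$ is monotone in $s$, and its logarithm has polynomially bounded slope. So polynomially many quadrature points give $H$ and $\ln G$ to inverse polynomial additive accuracy.

Finally, $s\mapsto\ln G(sx)$ is convex, and it rises from at most $L$ at $s=0$ to $R\ge L+1$ at $s=1/\lambda(x)$. A small additive error in $\ln G$ therefore causes a relative error of the same order when $\lambda(x)$ is found by bisection. This is the accuracy that Algorithm 2 requires.
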